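# Bounding the Parsing Exponent of Plane Graph Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eyraud, Janodet, Oates and Papadopoulos introduced plane graph grammars and parsed them in polynomial time under a restriction on the language. We ask how small the degree of the polynomial can be for a fixed binary grammar whose non-terminals have rank at most $k\ge4$. We first parse every such grammar in time $O(n^{\omega\lfloor k/4\rfloor+\delta+\varepsilon})$, where $\omega$ is the exponent of matrix multiplication and $\delta=\lfloor k/2\rfloor \bmod 2$. We then prove that for monotone parsers, a circuit model of chart parsing, the worst-case exponent is exactly $\lfloor k/2\rfloor+\lfloor k/4\rfloor$. The lower bound holds even under the original restriction. Finally, the best exponent of arbitrary parsers is $(\sigma/4+o(1))k$, where $\sigma\le\omega$ is the exponent of bounded reachability in Boolean programs with a stack. We do not determine $\sigma$. None of these results assumes an unproved hypothesis.

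**Keywords:** Plane graphs, graph grammars, parsing, matrix multiplication, lower bounds.

## 1. Introduction

Plane Graph Grammars (PGG) were designed by Eyraud, Janodet, Oates and Papadopoulos [9] as a formalism suited to grammatical inference. Their rules rewrite the faces of a graph drawn in the plane. Proposition 4.4 of [9] states that membership is decidable in polynomial time if the language has *polynomial rank*, that is, if its graphs have polynomially many patterns. The degree of the polynomial is not studied there.

Results on other graph grammars do not supply that degree. Lautemann [14] parses hyperedge replacement languages under conditions on the grammar or the input, such as a bound on separability. The recent algorithm of Shoudai *et al.* [17] needs bounded degree. A PGG can generate graphs of unbounded degree and separability.

Call *width* of a binary PGG the largest rank of its non-terminals. For a fixed grammar of width $k$, some polynomial bound is easy to obtain, since only cycles of length at most $k$ matter. This paper is about the best exponent. We prove the following for $k\ge4$.

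- Every grammar of width $k$ can be parsed in time $O(n^{\omega\lfloor k/4\rfloor+\delta+\varepsilon})$, with $\delta=\lfloor k/2\rfloor\bmod2$ (Theorem 4.4). Width 4 already encodes context-free string grammars, and there we match the exponent of Valiant [19].
- For monotone parsers, the worst-case exponent is exactly $\lfloor k/2\rfloor+\lfloor k/4\rfloor$ (Theorem 5.5). The hard language has polynomial rank, so that restriction does not lower the exponent.
- For arbitrary parsers, the worst-case exponent is at least $\sigma\lfloor k/4\rfloor$ and at most $(\sigma/4+o(1))k$ (Theorem 5.7). Here $\sigma$ is the best exponent for finding short runs of nondeterministic Boolean programs with a stack. Our exponent is thus optimal for all multiples $k$ of 4 if and only if $\sigma=\omega$.

The closest algorithm we know is that of Cohen and Gildea [6] for linear context-free rewriting systems. For general binary systems it pays an extra factor $n$, because the matrix products depend on one another. We avoid such a factor by scheduling the products according to area, and by showing that few short cycles share the same area. The dyadic schedule is in the spirit of [10, 19], and we keep paths disjoint by colour coding [3]. Dorn [8] used matrix products along a given decomposition of a graph, whereas a parser must consider all decompositions.

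The closest lower bounds concern context-free grammars [1], tree-adjoining grammars [5] and pushdown model checking [4]. From [1, 5] we borrow the idea of listing partial solutions in the input, and from [20] their encoding by satisfied clauses. The bounds of [1, 5] assume the clique hypothesis. Refutations of that hypothesis and of the exponential time hypothesis were announced in 2026 (see the references of [13]), and we use neither. Our third result is a quantitative analogue, for plane graphs, of the classical link between context-free languages and auxiliary pushdown machines [7, 18].

Section 2 counts short cycles and Section 3 recalls the grammars. The parser is presented in Section 4 and the lower bounds in Section 5. Section 6 discusses what remains open.

## 2. On plane graphs and their short cycles

As in [9], a *plane graph* $G$ is a connected simple graph embedded in the plane and described by the boundaries of its faces. Its *size* $n$ is the total length of these boundaries. Throughout the paper,
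$$k\ge4,\qquad K=\lfloor k/2\rfloor,\qquad t=\lfloor k/4\rfloor,\qquad \delta=K-2t\in\{0,1\}.$$
Hidden constants may depend on $k$ and on the grammar, and $\tilde O$ also hides powers of $\log n$. Time is measured on a deterministic random access machine.

Paths and cycles are simple and directed, and a cycle has a start vertex. A cycle is *short* if its length is at most $k$. It is *positive* if its inside lies on its left. Its *area* is the number of faces inside it.

### 2.1. Areas

**Lemma 2.1.** In linear time, one can give the directed edges integer weights $\varphi(x,y)=-\varphi(y,x)$, of absolute value at most $n$, such that the total weight of every positive cycle is its area.

**Proof:**
Take a spanning tree of the dual graph, rooted at the outer face. For each inner face $f$, consider the edge crossed by the tree between $f$ and its parent, directed so that $f$ is on its left. Its weight is the number of faces in the subtree of $f$. Edges not crossed by the tree have weight 0.

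The boundary of each inner face then has weight 1. When we sum over the faces inside a positive cycle, the edges off the cycle cancel. □

We write $\varphi(P)$ for the weight of a path $P$. Notice that no cycle has weight 0.

### 2.2. Counting cycles

Order the vertices so that each has $O(1)$ smaller neighbours. Such an order is found in linear time by repeatedly removing a vertex of degree at most 5.

**Definition 2.2. (Peaks and types)**
A vertex of a cycle, or an inner vertex of a path, is a *peak* if it is larger than its two neighbours on it. It is a *valley* if it is smaller than both. The *type* of a path or cycle records, for each edge in turn, which end is larger, and the index of the other end among the smaller neighbours of that end.

There are $O(1)$ types of length at most $k$. Once the type is known, the larger end of each edge determines the smaller one. Every vertex of a cycle is therefore a function of a single peak.

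Part 1 of the next lemma is classical (see [11]). Part 2 says that fixing the area saves a factor $n$.

**Lemma 2.3.**

1. There are $O(n^K)$ short cycles, and they can be listed in that time.
2. For every $j\ge2$ and every $A$, there are $O(n^{j-1})$ short cycles of area $A$ with at most $j$ peaks.

**Proof:**
A short cycle has at most $K$ peaks, and it is determined by its type and its peaks. This proves part 1. It also disposes of the cycles with fewer than $j$ peaks in part 2.

Fix a type with exactly $j$ peaks, and fix all the peaks but the first. This can be done in $O(n^{j-1})$ ways. Let $\mathcal C$ be the set of positive cycles of area $A$ that agree with these choices. It suffices to show that $|\mathcal C|\le k^k$.

Since $j\ge2$, the two valleys around the free peak are distinct, and both are determined by fixed peaks. Two members of $\mathcal C$ have different free peaks. Going down from that peak on either side, once they hold the same vertex at some position, they agree at all the following ones. Hence they differ exactly on an interval of positions strictly between the two valleys.

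Give each vertex of $G$ an independent uniform position in $\{1,\dots,k\}$. Call a cycle *well placed* if each of its vertices receives the position it has on the cycle. This happens with probability at least $k^{-k}$.

If two members of $\mathcal C$ were well placed, the two arcs on which they differ would form a cycle. Its weight would be $A-A=0$, which is impossible. So at most one member is well placed, and taking expectations gives $|\mathcal C|k^{-k}\le1$. □

One more case is needed when $K$ is odd. A cycle of length $4t+2$ is *braced* if two opposite vertices of it are joined by a path of length at most $k$ that has no other vertex on the cycle. The following lemma is proved in Appendix A.

**Lemma 2.4.** If $\delta=1$, then for every $A$ there are $O(n^{2t-1})$ braced cycles of area $A$.

## 3. The grammars and their items

Every PGG has an equivalent binary normal form [9, Section 4.1]. Like the parser of [9], we work with grammars in that form.

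**Definition 3.1. (Plane graph grammar [9])**
A PGG $\mathcal G$ has finitely many ranked non-terminals, some of which are axioms, and finitely many rules. A non-terminal of rank $r$ labels a face bounded by a cycle of length $r$, and it is attached to one vertex of that cycle. The rules, whose positions are all relative to that vertex, are of two kinds.

- A *production* $N\to N^1N^2$ draws a path with new inner vertices across a face labelled $N$. It labels the two resulting faces $N^1$ and $N^2$.
- A *lexical rule* removes the label and draws a fixed *decoration*, that is, a possibly empty set of trees hanging from the boundary into the face.

The language $L(\mathcal G)$ consists of the plane graphs without labels that derive, up to plane isomorphism, from a single face labelled by an axiom. The *width* of $\mathcal G$ is its largest rank.

To *parse* $G$ is to decide whether $G\in L(\mathcal G)$. Let $\mathcal G$ have width at most $k$.

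An *item* is a pair $(N,\gamma)$, where $\gamma$ is a positive cycle of $G$ whose length is the rank of $N$. It is *true* if $N$, attached to the start of $\gamma$, derives the part of $G$ lying on and inside $\gamma$. Thus $G\in L(\mathcal G)$ if and only if its outer boundary is a cycle that carries a true item with an axiom. The true items of area 1 are those that match a lexical rule. There are $O(n)$ of them, and they are found in linear time.

The right-hand side of a production consists of three paths with the same two ends. Direct and name them $P,Q,R$ so that $Q$ is the new path and the faces of $N^1$, $N^2$ and $N$ are bounded by the positive cycles $QP^{-1}$, $RQ^{-1}$ and $RP^{-1}$. Their lengths $p,q,r$ have pairwise sums between 3 and $k$.

An *instance* of the production is a triple $(P,Q,R)$ of internally disjoint paths of $G$, with the same origin, the same end and lengths $p,q,r$, such that
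$$\varphi(P)<\varphi(Q)<\varphi(R).$$
Its *premises* are $(N^1,QP^{-1})$ and $(N^2,RQ^{-1})$, and its *conclusion* is $(N,RP^{-1})$. The start vertices are those prescribed by the production.

**Lemma 3.2.** An item of area greater than 1 is true if and only if it is the conclusion of an instance whose premises are true.

**Proof:**
The first step of a derivation splits the face along a path. The two parts are then derived independently [9, Theorem 4.1]. They have positive areas, so Lemma 2.1 gives the inequalities.

Conversely, the three cycles of an instance have positive weights, so they are positive. Among the three cycles formed by three internally disjoint paths, one encloses the union of the insides of the other two. It is the one of largest area, namely $RP^{-1}$. The production can therefore be applied and followed by the derivations of the premises. □

## 4. A parsing algorithm

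We gather instances into Boolean matrix products. Each product must come after those that compute its premises and before those that need its conclusions.

### 4.1. The parser

Number the vertices in binary. A *colouring* is a map from vertices to $\{1,2,3\}$ that depends on at most $4k^2$ bit positions. There are $\tilde O(1)$ colourings. Any $2k$ vertices are told apart by at most $4k^2$ positions, so every assignment of colours to them extends to a colouring.

Fix a production, a colouring and two vertices $u,v$. Among the paths from $u$ to $v$ that are arcs of short cycles, let $\mathcal P$ contain those of length $p$ whose inner vertices have colour 1. Define $\mathcal Q$ likewise with length $q$ and colour 2, and $\mathcal R$ with length $r$ and colour 3. If the three sets are non-empty, we call these data a *group*. Two paths taken from different sets of a group always form a short cycle.

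**Definition 4.1. (Task)**
Given a group and a power of two $s\ge1$, let
$$\mathcal P_i=\{P\in\mathcal P:\lfloor\varphi(P)/s\rfloor=i\},$$
and define $\mathcal Q_j$ and $\mathcal R_l$ in the same way. A *task* consists of a group, a value of $s$, and three non-empty blocks $\mathcal P_i,\mathcal Q_j,\mathcal R_l$ such that
$$\min(j-i,\,l-j)\in\{2,3\}\qquad\text{or}\qquad\min(j-i,\,l-j)=s=1.$$
Its *date* is $(l-i-1)s+1$.

Every triple in $\mathcal P_i\times\mathcal Q_j\times\mathcal R_l$ is an instance. A task thus has two matrices of premises, indexed by $\mathcal P_i\times\mathcal Q_j$ and $\mathcal Q_j\times\mathcal R_l$. It also has a matrix of conclusions, indexed by $\mathcal P_i\times\mathcal R_l$.

**Algorithm 1: Parsing by areas**

```
Input: a plane graph G
Output: TRUE if the grammar generates G, FALSE otherwise

compute the weights, the items and the tasks
mark the items that match a lexical rule
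foreach task, in order of non-decreasing date, do
    form the two Boolean matrices of marked premises
    compute their Boolean product
    mark the conclusions whose entry in the product is 1
return TRUE iff an axiom item on the outer boundary is marked
```

**Proposition 4.2.** Algorithm 1 marks exactly the true items.

**Proof:**
Marked items are true by Lemma 3.2. For the converse we need two facts.

First, every instance belongs to a task. It has fewer than $2k$ vertices, so it belongs to a group. For each $s$, let $g(s)=\min(j-i,l-j)$, where $i,j,l$ are the indices of the blocks that contain its paths. We have $g(1)\ge1$ and $g(s)\le1$ for large $s$. Moreover, $g(s)\ge4$ implies $g(2s)\ge2$. The least $s$ with $g(s)\le3$ therefore gives a task.

Second, in a task of date $d$, the conclusions have area at least $d$ and the premises have area less than $d$. Indeed,
$$\varphi(R)-\varphi(P)\ge ls-((i+1)s-1)=d,\qquad \varphi(Q)-\varphi(P)\le(j-i+1)s-1.$$
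The last quantity is less than $d$ when $l-j\ge2$, and also when $s=1$. The other premise is symmetric.

We now show by induction on $A$ that a true item of area $A$ is marked once all tasks of date at most $A$ have been run. This holds for $A=1$. If $A>1$, the item is the conclusion of an instance with true premises, in a task of some date $d\le A$. These premises have area less than $d$, so they are marked before that task is run. □

### 4.2. Time complexity

**Lemma 4.3.** Let $x\le y\le z$ be the sizes of the three blocks of a task. Summing over all tasks,
$$\sum yz=\tilde O(n^K)\qquad\text{and}\qquad\sum xy=\tilde O(n^{2t}).$$
In particular, $x=\tilde O(n^t)$ in every task.

**Proof:**
Each matrix entry corresponds to a short cycle. We claim that a cycle of area $A$ accounts for $\tilde O(n/A)$ entries in all.

There are $\tilde O(1)$ ways to choose a group and to write the cycle as a pair of its paths. A task containing this pair has $s\le A$, which leaves $O(\log n)$ values of $s$. Fixing $s$ fixes two of the indices $i,j,l$, and we count the values of the third.

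- For a pair $(P,R)$, the index $j$ has at most 6 values.
- For a pair $(P,Q)$ with $j-i>3$, the index $l$ has at most 3 values.
- For a pair $(P,Q)$ with $j-i\le3$, we have $A<4s$. Since $|\varphi(R)|\le kn$, the index $l$ has $O(n/s)=O(n/A)$ values.

Pairs $(Q,R)$ are symmetric, and the claim follows. Consequently, a family of cycles with $O(n^{c-1})$ members of each area accounts for
$$\sum_{A=1}^{n}n^{c-1}\,\tilde O(n/A)=\tilde O(n^c)$$
entries. By Lemma 2.3, we can take $c=K$ for the family of all short cycles. This gives the first bound.

For the second, consider in each task the matrix indexed by the two shortest kinds of paths. It has at least $xy$ entries. Both lengths are at most $K\le2t+1$. If their sum is at most $4t+1$, the cycles of this matrix have at most $2t$ peaks. Otherwise both lengths equal $2t+1$, so $\delta=1$, and the cycles are braced by any path of the third block. By Lemmas 2.3 and 2.4, we can take $c=2t$ for these two families. □

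Let $\omega(a,b,c)$ be the exponent of the product of an $n^a\times n^b$ matrix by an $n^b\times n^c$ matrix in characteristic zero, and let $\omega=\omega(1,1,1)$. This function is symmetric and homogeneous [15]. It also bounds the cost of Boolean products.

**Theorem 4.4.** For every fixed PGG of width at most $k$ and every $\varepsilon>0$, Algorithm 1 can be implemented in time $O(n^{e+\varepsilon})$, where
$$e=\omega(t,t,t+\delta)\le t\omega+\delta.$$

**Proof:**
The groups and their blocks are obtained by sorting the arcs of the short cycles, in time $\tilde O(n^K)$. To list the tasks, take each block $\mathcal Q_j$ and look up the blocks $\mathcal P_i$ with $1\le j-i\le3$. For each block found, run through the admissible blocks $\mathcal R_l$. Then do the same with the two sides exchanged. By Lemma 4.3, listing the tasks and reading and writing all their matrices takes time $\tilde O(n^K)$.

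It remains to bound the products. Put $\eta=e-K\ge0$, and let $\varepsilon'>0$. A product with dimensions $x,x,\lceil x^{1+\delta/t}\rceil$, in any order, costs
$$O(x^{e/t+\varepsilon'})=O(x^{2+\delta/t+\eta/t+\varepsilon'}).$$
A task splits into $O\big((y/x)(1+z/x^{1+\delta/t})\big)$ such products. As $x=\tilde O(n^t)$, its cost is
$$O\big((x^{\delta/t}\,xy+yz)\,x^{\eta/t+\varepsilon'}\big)=\tilde O\big((n^\delta xy+yz)\,n^{\eta+t\varepsilon'}\big).$$
By Lemma 4.3 the total is $\tilde O(n^{K+\eta+t\varepsilon'})$, and it suffices to take $\varepsilon'<\varepsilon/t$.

Finally, cutting a rectangular product into $n^\delta$ square ones gives $e\le t\omega+\delta$. □

With the recently announced bound $\omega\le9/4$ [16], the exponent is at most $9k/16$ when 4 divides $k$.

## 5. The limits of parsing

### 5.1. A family of hard languages

Let $\Delta$ be a finite alphabet disjoint from $\{0,1,\#\}$. Number the letters of $\Sigma=\Delta\cup\{0,1,\#\}$ from 1.

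**Definition 5.1. (Array)**

- The *bundle* of a non-empty word $w$ over $\Sigma$ has a lower pole, an upper pole, and $|w|+1$ paths of length two between them, called *spokes*. Its $i$-th face from the left contains as many pendant edges, attached to the lower pole, as the number of the $i$-th letter of $w$.
- A *chain* is a sequence of bundles in which the upper pole of each is the lower pole of the next.
- An *array* consists of chains $0,\dots,\ell$, with $\ell\ge1$, drawn from left to right between a common bottom vertex and a common top vertex. Chain $\ell$ has $t+\delta$ bundles and the others have $t$. The faces between consecutive chains are not decorated.

The top vertex is the only vertex of degree at least 3 without a pendant edge. Starting from it and from the outer face, one recovers the chains and their words. Plane-isomorphic arrays therefore carry the same words in the same places.

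A *cut* of an array is a factorisation $w=w'w''$ of each of its words. It defines *cells* $0,\dots,\ell$. Cell $j$ is the tuple formed by the suffixes $w''$ of chain $j-1$ and the reversed prefixes $w'$ of chain $j$. Indices are taken modulo $\ell+1$, so cell 0 is the one next to the outer face.

A cell is *good* if, for some $M\ge0$, all its words belong to $\Delta\{0,1\}^M\#\Sigma^*$ and each of the $M$ bit positions holds a 1 in at least one word. The *label* of a good cell $j$ is the first letter of the word that comes from the lowest bundle of chain $j$.

**Lemma 5.2.** For every context-free language $\Lambda\subseteq\Delta^+$, there is a PGG $\mathcal G_\Lambda$ of width at most $k$ with the following language. It consists of the arrays that have a cut in which all cells are good and the labels of cells $1,\dots,\ell$ spell a word of $\Lambda$.

**Proof:**
Good cells, with or without a prescribed label, are recognised by a nondeterministic one-way finite automaton with one tape per word. It reads one letter of one tape per transition. It visits the tapes in turn until it has read their first $\#$, and then discards the remaining letters.

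The main non-terminals label a face bounded by a left path and a right path from the bottom vertex to the top vertex, each made of spokes. A *peeling* production inserts a new spoke parallel to one of these. It cuts off a quadrilateral, which a lexical rule then decorates with a given letter, and leaves a face of the original shape. Peeling simulates one transition of an automaton whose state is kept in the non-terminal.

A derivation has three phases.

1. From the axiom, run the automaton of cell 0 backwards, from a final state to the initial one. This peels the prefixes of chain 0 and the suffixes of chain $\ell$, from the outside to the cut.
2. Apply a grammar for $\Lambda$ in Chomsky normal form. A rule $B\to CD$ draws a new path of $t$ spokes from the bottom vertex to the top vertex. It labels the left face $C$ and the right face $D$.
3. For a rule $B\to a$, run forwards the automaton of good cells with label $a$. This peels letters away from the two cuts. In a final state, a lexical rule may remove the label and leave the face undecorated.

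Non-terminals also record whether their right path lies in the last chain. Changes of phase only rename a non-terminal, and they are eliminated by copying rules.

The derivations produce exactly the required arrays, and the paths present at the end of phase 2 form the cut. All ranks belong to $\{4,4t,4t+2\delta\}$, so the width is at most $k$. □

We now write formulas into arrays. A *system* has layers $V_0,\dots,V_\ell$ of Boolean variables. Layer $j$ is divided into *blocks* of $m$ variables, one for each bundle of chain $j$. For each $j$, the system has a formula $F_j$ in conjunctive normal form over $V_{j-1}\cup V_j$. It also has a map $\lambda:\{0,1\}^m\to\Delta$. A *solution* is an assignment that satisfies every $F_j$ and for which the values of $\lambda$ on the first blocks of $V_1,\dots,V_\ell$ spell a word of $\Lambda$.

For an assignment $\alpha$ of a block of $V_j$, let $b_j(\alpha)$ be the bit string that indicates which clauses of $F_j$ are satisfied by $\alpha$ alone. Define $b_{j+1}(\alpha)$ likewise from $F_{j+1}$. In the *array of the system*, the bundle of this block carries the concatenation, over all $\alpha\in\{0,1\}^m$, of the *records*
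$$\#\;b_j(\alpha)^{\mathrm{rev}}\;\lambda(\alpha)\,\lambda(\alpha)\;b_{j+1}(\alpha)\;\#.$$
First blocks go to lowest bundles. If there are $M$ clauses in all, the array has size $O(2^m(\ell+M))$.

**Lemma 5.3.** A system has a solution if and only if its array belongs to $L(\mathcal G_\Lambda)$.

**Proof:**
If all cells are good, each word is cut between two letters of $\Delta$, hence at the centre of a record. Cuts at centres correspond to assignments of all the variables. For such a cut, cell $j$ is good exactly when each clause of $F_j$ is satisfied by some block. Its label is the value of $\lambda$ on the first block of $V_j$. Lemma 5.2 concludes. □

### 5.2. Monotone parsers

A chart parser fills a table with conjunctions and disjunctions of lexical tests and earlier entries. We model it by a circuit, which may depend in any way on the undecorated graph. As in the parsing of word lattices, several readings of a face may be allowed.

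**Definition 5.4. (Monotone parser)**
A *frame* is a plane graph whose faces are all bounded by cycles. Given $\mathcal G$ and a frame $H$, take a Boolean input $x_{f,d}$ for each inner face $f$ and each decoration $d$ that a lexical rule can draw in $f$.

A *monotone parser* for $H$ is a circuit of binary AND and OR gates, with constants. It outputs 1 exactly when one can choose a decoration $d$ with $x_{f,d}=1$ in every inner face $f$ so as to obtain a graph of $L(\mathcal G)$.

We write $\mu_{\mathcal G}(n)$ for the maximum, over frames of size at most $n$, of the least size of a monotone parser.

Apart from irrelevant inputs, the function computed depends only on the language. A lower bound therefore cannot be avoided by changing the grammar or the kind of items.

We use the following theorem of Alon and Boppana [2]. For fixed $\kappa\ge3$, a monotone circuit that detects a $\kappa$-clique in a graph on $\nu$ vertices has size $\Omega((\nu/\log\nu)^\kappa)$.

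**Theorem 5.5.**

1. Every PGG $\mathcal G$ of width at most $k$ satisfies $\mu_{\mathcal G}(n)=\tilde O(n^{K+t})$.
2. Some PGG $\mathcal G$ of width at most $k$, whose language has polynomial rank, satisfies $\mu_{\mathcal G}(n)=\Omega(n^{K+t-\varepsilon})$ for every $\varepsilon>0$.

**Proof:**
Decorations change neither the cycles nor their areas. Run Algorithm 1 on the frame, with gates in place of marks and with the schoolbook matrix product. The premises of an instance enclose disjoint sets of faces, so their choices of decorations never conflict. We obtain a monotone parser. By Lemma 4.3, its size is $O(n+\sum xyz)=\tilde O(n^{t+K})$.

For part 2, take $\mathcal G=\mathcal G_\Lambda$ with $\Delta=\{a\}$ and $\Lambda=\{aa\}$. Its graphs are arrays with three chains and $3t+\delta=K+t$ bundles. A pattern in the sense of [9] is given by a connected set of inner faces. Such a set meets each bundle in at most two intervals, so the language has polynomial rank.

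Fix an integer $g\ge1$ and let $\nu$ be a power of two. We build a system with three layers and $m=g\log_2\nu$. Each block is read as $g$ *slots*, each holding an element of $\{1,\dots,\nu\}$. There are $\kappa=(K+t)g$ slots.

For every two slots and every ordered pair $(y,z)$ of elements, write a clause saying that these slots do not hold $y$ and $z$ respectively. Any two of the three layers are cyclically consecutive, so this clause can be placed in some $F_j$. There are $O(\nu^2)$ clauses. The array of the system, and its frame $H$, therefore have size $O(\nu^{g+2})$.

Let $\Gamma$ be a graph on $\{1,\dots,\nu\}$, given by its edge variables. Set the inputs of a monotone parser for $H$ as follows.

- Each face is allowed the decoration it has in the array.
- A face that holds the bit 0 for a clause associated with $(y,z)$ is also allowed the bit 1 if $yz$ is an edge of $\Gamma$.
- Nothing else is allowed.

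Every input is then a constant or an edge variable.

Changing a 0 into a 1 keeps good cells good. The parser thus accepts exactly when the array with all the allowed 1s is in the language. This array encodes the system in which the clauses associated with edges of $\Gamma$ are replaced by the constant true. By Lemma 5.3, the parser accepts exactly when the slots can hold pairwise adjacent vertices, that is, when $\Gamma$ has a $\kappa$-clique.

The parser therefore has size $\Omega((\nu/\log\nu)^{(K+t)g})$. Taking the largest $\nu$ for which $H$ has size at most $n$ gives
$$\mu_{\mathcal G}(n)\ge n^{(K+t)g/(g+2)-o(1)}.$$
The grammar does not depend on $g$, which can be taken as large as we wish. □

### 5.3. Arbitrary parsers

Let $\pi(k)$ be the infimum of the $c\ge1$ such that every PGG of width at most $k$ can be parsed in time $O(n^c)$. We express the growth of $\pi$ through a problem that mentions neither grammars nor plane graphs.

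**Definition 5.6. (Stack program)**
A *stack program* $\Pi$ has $S$ Boolean variables, initially 0, and a stack of bits. It is a directed graph with a start node and an end node. Each arc carries one instruction: set a variable to a given bit, test that a variable equals a given bit, push a given bit, pop a given bit, or do nothing.

A *run* is an executable walk from the start to the end that begins and finishes with an empty stack. *Bounded reachability* asks, given $\Pi$ and $T$ in unary, whether there is a run of at most $T$ steps.

We write $\sigma$ for the infimum of the $s\ge0$ such that this problem can be solved in time $2^{sS}(|\Pi|+T)^{O(1)}$.

This is the simulation problem for time-bounded auxiliary pushdown machines [7, 18] with $S$ bits of working memory.

**Theorem 5.7.**

1. For every $k\ge4$, we have $\pi(k)\ge\sigma\lfloor k/4\rfloor$.
2. For every $s>\sigma$, there is a constant $c_s$ such that $\pi(k)\le sk/4+c_s$ for every $k\ge4$.

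Hence $\pi(k)/k$ tends to $\sigma/4$.

**Proof:**
*Part 1.* We use Section 5.1 with $4t$ in place of $k$, so that every chain has $t$ bundles. Let $\Delta$ consist of the four stack instructions and a neutral letter. Let $\Lambda$ be the context-free language of the non-empty sequences that can be executed from an empty stack to an empty stack.

Given $\Pi$ and $T\ge1$, add an idle loop at the end node and a dummy arc from a new node to the start node. Build a system with $\ell=T$ and $m=\lceil S/t\rceil+O(\log|\Pi|)$. Layer $j$ holds the values of the variables after step $j$. Its first block also holds the name of the arc taken at that step, and $\lambda$ returns the action of this arc on the stack.

For $j\ge1$, the formula $F_j$ says that the arcs of layers $j-1$ and $j$ are consecutive, and that the variables are tested and updated as the second arc requires. The formula $F_0$ says that layer 0 holds the dummy arc and null variables, and that the arc of layer $T$ enters the end node. Each elementary condition involves at most two arc names and two further bits. Each $F_j$ thus has $|\Pi|^{O(1)}$ clauses.

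The system has a solution exactly when $\Pi$ has a run of at most $T$ steps. Its array is built in time $2^{S/t}(|\Pi|+T)^{O(1)}$. By Lemma 5.3, a parser of exponent $c\ge1$ for the fixed grammar $\mathcal G_\Lambda$ gives $\sigma\le c/t$.

*Part 2.* Given a grammar of width at most $k$ and a graph $G$ of size $n$, we build a stack program that guesses a derivation. An item takes about $K$ vertices to describe, but the program will store only half as many. One half is in memory when a procedure is called, and the other half when it returns.

Let $h=\lceil K/2\rceil+2$. The memory consists of $h$ registers, each holding a vertex of $G$ or a blank, so that $2^S=O(n^h)$. Recursive procedures are implemented by pushing return addresses. A procedure *realises* the set of $2h$-tuples formed by the contents of the registers at the call and at the return, over all its executions. Shorter tuples are padded with blanks. We need two operations on realised relations.

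*Local changes.* Choose two coordinates, and any relation between their old and new values. A local change replaces each tuple by those obtained by changing these coordinates according to the relation.

To realise it, guess the old and new values. For each chosen coordinate among the first $h$, test that the register holds the new value and write the old one. Call the original procedure, keeping the guess in the return address. Then, for each chosen coordinate among the last $h$, test that the register holds the old value and write the new one.

This takes $O(n^4\log n)$ instructions, of which $O(\log n)$ are executed. Local changes can swap, erase and compare coordinates. They can write a function of one coordinate into a blank one, or the same arbitrary vertex into two blank ones.

*Joins.* Suppose that $\rho_1(\mathbf a,\mathbf b)$ and $\rho_2(\mathbf b,\mathbf c)$ are realised, and that the lengths of the tuples $\mathbf a,\mathbf b,\mathbf c$ have pairwise sums at most $2h$. We realise
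$$\exists\mathbf b\;\;\rho_1(\mathbf a,\mathbf b)\wedge\rho_2(\mathbf b,\mathbf c)$$
with one call to each procedure and $O(1)$ local changes. Below, a semicolon separates the contents at the call from those at the return.

If all three lengths are at most $h$, arrange the relations as $(\mathbf a;\mathbf b)$ and $(\mathbf b;\mathbf c)$ and call them in sequence. Otherwise one length is $h+d$ with $d>0$, and the other two are at most $h-d$. Let $\mathbf d$ consist of the last $d$ coordinates of the long tuple.

- If $\mathbf c=\mathbf c'\mathbf d$, extend $\rho_1$ to $(\mathbf a\mathbf d;\mathbf b\mathbf d)$ with $\mathbf d$ arbitrary. Follow it by $\rho_2$, arranged as $(\mathbf b\mathbf d;\mathbf c')$. The case where $\mathbf a$ is long is symmetric.
- If $\mathbf b=\mathbf b'\mathbf d$, arrange the relations as $(\mathbf a\mathbf d;\mathbf b')$ and $(\mathbf b';\mathbf c\mathbf d)$ and call them in sequence. Then use local changes to require that the two copies of $\mathbf d$ agree, and to erase them.

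*The program.* Code a cycle of known type by the list of its peaks. Code a path of known type by its two ends and its peaks, which makes at most $\lfloor p/2\rfloor+2$ vertices for length $p$. In both cases every vertex is a function of one entry of the code. The codes of two paths forming a short cycle have total length at most $K+4\le2h$.

For each non-terminal and each type, one procedure realises the codes of the corresponding true items. It may choose one of the $O(n)$ lexical items, test the first half of its code and write the second half. It may also choose a production and compatible types for $P,Q,R$. In that case it realises the relation constructed as follows.

1. Take the relations of the two premises, through recursive calls.
2. Convert them into pairs of codes for $(P,Q)$ and $(Q,R)$. This only requires computing the two ends, and copying, permuting and erasing coordinates.
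3. Join the two relations on the code of $Q$.
4. Require that the inner vertices of $P$ differ from those of $R$. Each such test involves two coordinates.
5. Permute and erase coordinates to obtain the code of the conclusion.

By Lemma 3.2 and induction on the length of an execution, only true items are realised. By induction on $A$, each true item of area $A$ is realised with $2A-1$ calls to these procedures, hence in $O(A\log n)$ steps. The main program guesses an axiom item on the outer boundary, writes the first half of its code, calls the procedure and tests the second half.

The program has size $O(n^4\log n)$ and is built in time $O(n^5)$. We take $T=O(n\log n)$. For $s>\sigma$, we can therefore parse in time $O(n^{sh+c})$, where $c$ depends on $s$ only. Since $h\le k/4+3$, part 2 follows. □

**Corollary 5.8.** We have $\sigma\le\omega$. Moreover, $\pi(4t)=t\omega$ for every $t\ge1$ if and only if $\sigma=\omega$.

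**Proof:**
Theorems 4.4 and 5.7 give $t\sigma\le\pi(4t)\le t\omega$, and $\pi(4t)/t$ tends to $\sigma$. □

## 6. Discussion

When 4 divides the width $k$, the exponent of monotone parsing is $3k/4$, with or without the restriction to polynomial rank. Matrix multiplication brings it down to $\omega k/4$. Lowering it further, for all grammars of one such width, would give $\sigma<\omega$. Conversely, $\sigma<\omega$ would improve our parser at every large width.

We know no upper bound on $\sigma$ better than $\omega$, and we prove no positive lower bound on it. Bounded reachability is in NP. If P = NP, the proof of Theorem 5.7 therefore applies with $s=0$ and makes $\pi$ bounded. An unconditional lower bound that grows without limit in $k$ and holds for arbitrary parsers would thus separate P from NP.

Some questions remain. When $\lfloor k/2\rfloor$ is odd, our bounds on $\pi(k)$ differ by up to 1 even if $\sigma=\omega$. The constants of Algorithm 1 grow quickly with $k$, and putting a grammar in normal form may increase its width. Finally, we do not claim that the hard languages are substitutable, so the lower bounds do not transfer to the class learned in [9].

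## A. Proof of Lemma 2.4

The statement does not depend on the order of the vertices, so we may choose one. By [12, Theorem 1.6], every planar graph has an order with the following property. For each vertex $x$, at most 30 vertices $y$ are joined to $x$ by a path of length at most 2 on which $y$ is the least vertex. In particular, each vertex has $O(1)$ smaller neighbours.

Since $\delta=1$, braced cycles are short. Lemma 2.3 counts those with at most $2t$ peaks. In the others, peaks and valleys alternate. The ends of the bracing path are at odd distance $2t+1$ along the cycle, so exactly one of them is a peak. Call it $u$ and write the cycle as
$$u,\;s_0,\;w_1,\;s_1,\;\dots,\;w_{2t},\;s_{2t},$$
in the direction for which $s_0<s_{2t}$. The other end of the bracing path is $s_t$.

Choose the peaks $w_2,\dots,w_{2t}$, in at most $n^{2t-1}$ ways. We show that $O(1)$ choices remain.

Each of the valleys $s_1,\dots,s_{2t}$ is a smaller neighbour of a chosen peak, so it has $O(1)$ values. The valley $s_0$ is the least vertex of the path $s_{2t},u,s_0$, so it has at most 30 values.

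Let $U$ be the set of common neighbours of $s_0$ and $s_{2t}$. The paths $s_0,z,s_{2t}$ with $z\in U$ cut the sphere into cyclically ordered sectors. A path that avoids $s_0$ and $s_{2t}$ can leave a sector only through one of the two vertices of $U$ on its boundary. Hence at most $2k+1$ vertices of $U$ are within distance $k$ of $s_t$ in $G-\{s_0,s_{2t}\}$. The bracing path shows that $u$ is one of them.

Only $w_1$ is left. Two different common neighbours $w,w'$ of $s_0$ and $s_1$ give different total weights, because the cycle $s_0,w,s_1,w'$ has non-zero weight. The total weight must be $A$ or $-A$, so $w_1$ has at most two values. □
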